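# The Exact Worst-Case Price of Relaxation in Bernoulli Group Testing with Ferromagnetic Ising Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an Ising prior, maximum a posteriori decoding for group testing is an integer quadratic program, which Lau, Scarlett and Sun proposed to relax to a linear program. We determine how many tests this relaxation can cost. We consider noiseless Bernoulli$(\nu/k)$ tests, priors under which the number of defectives concentrates around $k=\Theta(n^\theta)$, and recovery with $o(k)$ errors. Tests are counted up to an additive $o(k\ln\frac nk)$. For every such prior with non-negative edge strengths, on any graph, the relaxed decoder needs at most $C(\nu)$ times as many tests as the best decoder for the same prior and design. Here $C(\nu)$ solves an explicit integral equation, and $C(\ln 2)\approx 2.43$. We prove a matching lower bound: for any smaller factor, there are graphs on which every optimal solution of the relaxation assigns the value zero to a constant fraction of the defectives. A different polynomial-time decoder, based on minimum cuts, loses a factor of at most $1/\ln 2\approx1.44$ on the same class of priors. If negative edge strengths are allowed, the loss of the linear program is unbounded.

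## I. Introduction

Group testing, which goes back to Dorfman [1], locates a few defective items in a large population by testing pools of items; see [2] for a survey. When the items are known to be dependent, for instance through a contact network, a decoder that uses this knowledge may need fewer tests.

Lau, Scarlett and Sun [3] modeled such dependence by an Ising prior. They wrote maximum a posteriori (MAP) decoding as an integer quadratic program, relaxed it in two ways, and found that the relaxations perform well in experiments. They gave no bound on the number of tests for this prior, and they noted that the relaxed programs need not be equivalent to MAP decoding.

In this paper, we ask how far any other decoder can improve on these relaxations. In the setting below, and for ferromagnetic priors, the answer is an explicit constant that does not depend on the graph, the edge strengths or the fields. We first give the setup, and then describe earlier work and our results.

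### A. Problem Setup

#### 1) Observation Model and Test Design

The items are $V=\{1,\dots,n\}$, and $S\subseteq V$ is the random defective set. Throughout, $k=\Theta(n^\theta)$ with $\theta\in(0,1)$ fixed, and
$$L=\ln\frac nk .$$
The test matrix $\mathsf X\in\{0,1\}^{t\times n}$ is independent of $S$ and has i.i.d. Bernoulli$(p)$ entries, where $p=\nu/k$ and $\nu>0$ is fixed. The outcomes are noiseless: $Y_i=\bigvee_{j\in S}X_{ij}$. Unless stated otherwise, $t=\lceil ckL\rceil$ for a constant $c>0$.

A test *misses* a set $K$ if it contains no item of $K$. We write $\deg_K(j)$ for the number of tests that contain $j$ and miss $K$. We write $U\supseteq S$ for the set of items that appear in no negative test.

#### 2) Ising Priors

Given a graph $(V,E)$, edge strengths $\lambda_{jj'}$ and fields $\phi_j$, the prior of [3] can be written as $P(A)=\mathbb P[S=A]\propto e^{-F(A)}$, where
$$F(A)=2\sum_{(j,j')\in E}\lambda_{jj'}\mathbf 1\{|A\cap\{j,j'\}|=1\}+2\sum_{j\in A}\phi_j. \tag{1}$$
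The graph and the real parameters are known to the decoder, and may depend arbitrarily on $n$. We call the prior *sparse* if $|S|/k\to1$ in probability. We call it *ferromagnetic* if all $\lambda_{jj'}\ge0$. In that case $F$ is submodular:
$$F(A)+F(A')\ge F(A\cup A')+F(A\cap A'). \tag{2}$$

#### 3) Decoders

Let $\mathcal C$ be the set of $\mathbf u\in[0,1]^n$ that vanish outside $U$ and satisfy $\sum_jX_{ij}u_j\ge1$ for every positive test $i$. The following decoders are from [3, Sec. III].

- The *MAP decoder* minimizes $F(A)$ subject to $\mathbf 1_A\in\mathcal C$.
- The *relaxed QP decoder* finds a global minimizer over $\mathcal C$ of
$$F_{\rm QP}(\mathbf u)=2\sum_{(j,j')\in E}\lambda_{jj'}(u_j+u_{j'}-2u_ju_{j'})+2\sum_j\phi_ju_j.$$
- The *relaxed Linearized QP decoder*, which we call the *LP decoder*, replaces each product $u_ju_{j'}$ by a variable in $[(u_j+u_{j'}-1)_+,\min\{u_j,u_{j'}\}]$. This gives a linear program. We write $F_{\rm LP}(\mathbf u)$ for its objective after minimizing over the new variables.

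The two relaxed decoders output $\widehat S=\{j:u_j>1/2\}$. All of our results hold for every choice among tied minimizers. For a ferromagnetic prior,
$$F_{\rm QP}(\mathbf u)\ge F_{\rm LP}(\mathbf u)=2\sum_{(j,j')\in E}\lambda_{jj'}|u_j-u_{j'}|+2\sum_j\phi_ju_j=\int_0^1F(\{j:u_j>z\})\,dz. \tag{3}$$

#### 4) Recovery Criterion

A decoder *succeeds at $c$* if $|\widehat S\triangle S|/k\to0$ in probability. This is the approximate recovery criterion of [3] with a vanishing error fraction.

For a given prior and a given $\nu$, let $c^*$ be the infimum of the $c$ at which some decoder succeeds, with no limit on computation. Let $c_{\rm LP}$ be the infimum of the $c'$ such that the LP decoder succeeds at every $c>c'$. Define $c_{\rm QP}$ and $c_{\rm MAP}$ in the same way. For a sparse prior, the output $\widehat S=U$ succeeds when $c>e^\nu/\nu$, so $c^*$ is finite.

"With high probability" (w.h.p.) means with probability tending to one. In such statements, $o(\cdot)$ stands for a deterministic sequence. Logarithms are natural.

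### B. Related Work

#### 1) Information-theoretic limits

For the uniform prior on $k$-sets and $\nu=\ln2$, Scarlett and Cevher [4] showed that $c^*=1/\ln2$. Their converse reveals part of $S$ to the decoder, and we adapt this idea in Lemma II.1. Lau, Scarlett and Sun [3, Sec. II] extended the achievability analysis of [4] to priors that are uniform on a subfamily of the $k$-sets, using exhaustive search.

#### 2) Decoding techniques

Malioutov and Malyutov [5] introduced the LP relaxation without prior information. Chan et al. [6] proved order-optimal guarantees for related programs. Aldridge [7] showed that the LP relaxation does at least as well as the definite defectives algorithm. For the uniform prior and $\nu=1$, this gives exact recovery from $(e+o(1))k\max\{L,\ln k\}$ tests. These guarantees do not improve when the prior is informative.

For the uniform prior and $\nu=\ln 2$, separate decoding of items achieves approximate recovery within a factor $1/\ln2$ of the optimal number of tests [8]. Coja-Oghlan et al. [9] identify this as the best known polynomial-time guarantee for that design, and give low-degree evidence of a computational gap for small $\theta$. Our minimum-cut decoder combines the item scores of [8] with the classical reduction of ferromagnetic MAP estimation to minimum cut [10].

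#### 3) Group testing with prior information

General set systems and general correlated priors are studied in [11] and [12], which work with an explicit list of candidate sets. Closest to our setting is the recent work of Li, Chai and Zhang [13] on locally clustered infections. They prove guarantees for integer formulations, and for computation they pass to a relaxation of the form (3). The integral in (3) is the Lovász extension [14], whose use in structured sparse linear regression was developed by Bach [15]. We know of no earlier comparison between a relaxed group testing decoder and the optimal decoder that holds for general Ising priors.

### C. Contributions

For sparse priors in the above setting, our results are as follows.

- *A guarantee on every graph:* Every ferromagnetic prior satisfies $c_{\rm LP},c_{\rm QP}\le C(\nu)c^*$, with $C(\nu)$ defined in (5). Since $c_{\rm MAP}=c^*$, this bounds the cost of the relaxation itself.
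- *A matching lower bound:* The constant $C(\nu)$ cannot be reduced. This remains true with any prescribed common edge strength $\lambda>0$ and field $\phi>0$, and with any rounding rule whose output lies in the support of the relaxed solution.
- *A better efficient decoder:* A sequence of minimum cuts succeeds at every $c>c^*/\ln2$, for every ferromagnetic prior.
- *Negative edge strengths:* There is a prior with a common negative edge strength for which MAP decoding needs $O(\ln n)$ tests, while the LP decoder needs $(e^\nu/\nu-o(1))kL$.

## II. Bounds for General Ferromagnetic Priors

Let $H$ be the binary entropy in nats, and define
$$I(b)=e^{-\nu(1-b)}H(e^{-\nu b}),\qquad \psi(x)=e^x\ln\frac1{1-e^{-x}}=\sum_{m\ge0}\frac{e^{-mx}}{m+1}. \tag{4}$$
As in [3], [4], $I(b)$ is the information that one test carries about $bk$ of the defectives when the others are known. Differentiation gives $I'(b)=\nu e^{-\nu}\psi(\nu b)$. The function $\psi$ is decreasing and at least one, so $I$ is increasing and concave, with $I(0)=0$.

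We define $C(\nu)$ as the unique $C>1$ satisfying
$$\int_0^\nu\big(e^{\psi(x)/C}-1\big)\,dx=1. \tag{5}$$
This is well defined because $\psi(x)=\ln\frac1x+o(1)$ as $x\to0$, so the integral decreases continuously from $\infty$ to $0$ as $C$ ranges over $(1,\infty)$. Numerical integration gives $C(\ln2)\approx2.43$ and $C(1)\approx2.76$. The proofs do not use these values.

### A. Converse for Arbitrary Decoders

We say that a prior is *$c_0$-admissible*, where $c_0>0$, if w.h.p.
$$F(S)-F(S\setminus B)\le c_0\,I(|B|/k)\,kL+o(kL)\qquad\text{for all }B\subseteq S. \tag{6}$$
The left side is the log-ratio by which the prior prefers $S\setminus B$ to $S$. The next lemma says that the tests must carry at least this much information about $B$.

**Lemma II.1.** Every sparse prior is $c_0$-admissible for every $c_0>c^*$.

*Proof.* See Appendix B. ∎

MAP decoding is designed for exact recovery, but it also attains the optimal threshold under our criterion.

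**Proposition II.2.** Every sparse prior satisfies $c_{\rm MAP}=c^*$.

*Proof.* See Appendix B. ∎

### B. Achievability for Relaxed Decoding

**Theorem II.3.** Consider a sparse ferromagnetic prior. If it is $c_0$-admissible and $c>C(\nu)c_0$, then there is a constant $\eta>0$ such that w.h.p.
$$F_{\rm LP}(\mathbf u)\ge F(S)+\eta L\,\|\mathbf u-\mathbf 1_S\|_1-o(kL)\qquad\text{for all }\mathbf u\in\mathcal C, \tag{7}$$
and both relaxed decoders succeed at $c$. In particular,
$$c_{\rm LP}\le C(\nu)\,c^*\qquad\text{and}\qquad c_{\rm QP}\le C(\nu)\,c^*.$$

*Proof.* See Appendix C. ∎

The proof separates, by submodularity, the gain from lowering $\mathbf u$ on $S$ and the cost of raising it elsewhere. Condition (6) limits the gain. To bound the cost, we put weights on the tests that contain exactly one defective. Equation (5) is the point at which an exponential moment of these weights becomes too large. Only (2) and the integral in (3) are used, so the LP bound also holds for any sparse prior with submodular $F$ and $F(\emptyset)=0$, if the Lovász extension is taken as the objective.

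Condition (6) can be easy to check directly. For example, take disjoint cliques of a fixed size $q$, with $\lambda=\ln n$ and $\phi=L/(2q)$. This is an Ising version of the block structure in [3]. W.h.p. $S$ is a union of cliques of total size $k+o(k)$, so the left side of (6) is at most $|B|L/q$. By concavity of $I$, the prior is $1/(qI(1))$-admissible. For $\nu=\ln2$, this gives $c_{\rm LP}\le C(\ln 2)/(q\ln 2)\approx3.5/q$, so the relaxation keeps a saving of order $q$.

### C. Iterated Minimum-Cut Decoder

Fix an integer $M\ge2$, and set
$$b_m=1-\frac mM,\qquad \omega_m=-\ln\big(1-e^{-\nu(b_m+2/M)}\big).$$
Starting from $K_0=\emptyset$, compute for $m=1,\dots,M-1$
$$K_m\in\operatorname*{argmin}_{K_{m-1}\subseteq A\subseteq U}\Big\{F(A)-\omega_m\sum_{j\in A}\deg_{K_{m-1}}(j)\Big\}, \tag{8}$$
and output $K_{M-1}$. Thus an item is rewarded for each of its tests that is still unexplained, and the reward per test grows from round to round. For a ferromagnetic prior, each round is one minimum-cut computation [10]. We define $c_{\rm cut}$ in the same way as $c_{\rm LP}$, letting $M\to\infty$ sufficiently slowly with $n$.

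**Theorem II.4.** Consider a sparse ferromagnetic prior, and let $c>c^*/\ln2$. For every sufficiently large fixed $M$, w.h.p. $|K_{M-1}\triangle S|\le k/M+o(k)$. Hence $c_{\rm cut}\le c^*/\ln2$.

*Proof.* See Appendix D. ∎

This extends the factor $1/\ln2$ of [8] from the uniform prior to all sparse ferromagnetic priors.

## III. Lower Bounds for Relaxed Decoding

### A. Graded Structure

We now show that the constant in Theorem II.3 is exact.

**Theorem III.1.** Fix $\nu>0$, $\theta\in(0,1)$, $\lambda>0$, $\phi>0$ and $\Gamma\in(1,C(\nu))$. There are constants $c_0,\alpha>0$ and a sequence of bipartite graphs such that the prior with common parameters $(\lambda,\phi)$ is sparse and has the following properties.

1. $c^*\le c_{\rm cut}\le c_0$.
2. For every $c\in(0,\Gamma c_0]$, w.h.p. every minimizer over $\mathcal C$ of $F_{\rm LP}$ or of $F_{\rm QP}$ has $u_j=0$ for at least $\alpha k$ defective items $j$.

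*Proof.* See Appendix E. ∎

The graphs contain many classes of items, whose costs follow the curve $c_0I'$. This makes (6) nearly tight for all sizes of $B$ at once. They also contain a large supply of *decoys*, which together contribute only $o(k)$ defectives. The relaxation finds it cheaper to explain tests by small fractions of many decoys than by the most expensive defectives.

Since the missed items receive the value exactly zero, changing the rounding threshold does not help. Nor does randomized rounding, or the rule $\widehat S=\{j:u_j>0\}$ of [5]. By part 1, the factor $\Gamma$ is lost even against a polynomial-time decoder.

**Corollary III.2.** For every $\nu>0$ and $\theta\in(0,1)$,
$$\sup\frac{c_{\rm LP}}{c^*}=\sup\frac{c_{\rm QP}}{c^*}=C(\nu),$$
where the suprema are over sparse ferromagnetic priors with $c^*>0$. They are unchanged if the priors must have given common parameters $\lambda,\phi>0$.

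*Proof.* Theorem II.3 gives the upper bound. The priors of Theorem III.1 satisfy $c_{\rm LP},c_{\rm QP}\ge\Gamma c_0\ge\Gamma c^*$. They have $c^*>0$, because $\Gamma c_0\le c_{\rm LP}\le C(\nu)c^*$. Now let $\Gamma\to C(\nu)$. ∎

### B. Negative Edge Strengths

Lau, Scarlett and Sun point out that their model can also express negative associations. In that case no constant bounds the loss of the LP decoder.

**Theorem III.3.** Suppose that $k$ divides $n$. Take the complete multipartite graph with parts of size $k$, and set $\lambda=-\ln n$ and $\phi=(n-k-1)\ln n$. This prior is sparse, and w.h.p. MAP decoding recovers $S$ exactly from $O(\ln n)$ tests. However, if $t\le ckL$ for a fixed $c<e^\nu/\nu$, then w.h.p. $|U|/k\to\infty$ and the unique minimizer of $F_{\rm LP}$ over $\mathcal C$ is $\frac12\mathbf 1_U$.

*Proof.* See Appendix F. ∎

Thresholding this solution returns either $\emptyset$ or $U$, so the LP decoder gains nothing from the prior.

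### C. Limitations

Our comparisons are between decoders for the same Bernoulli design, and a design adapted to the prior may do better. We do not treat noise or exact recovery in Theorems II.3 and II.4. When $c^*=0$, these theorems say only that the decoders succeed at every $c>0$. The fraction $\alpha$ in Theorem III.1 depends on $\Gamma$ and may be very small. Finally, we do not claim that $1/\ln2$ is the best factor attainable in polynomial time.

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

[3] I. Lau, J. Scarlett, and Y. Sun, "Model-based and graph-based priors for group testing," arXiv:2205.11838, 2022.

[4] J. Scarlett and V. Cevher, "Phase transitions in group testing," in *Proc. SODA*, 2016.

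[5] D. Malioutov and M. Malyutov, "Boolean compressed sensing: LP relaxation for group testing," in *Proc. ICASSP*, 2012.

[6] C. L. Chan, S. Jaggi, V. Saligrama, and S. Agnihotri, "Non-adaptive group testing: Explicit bounds and novel algorithms," *IEEE Trans. Inf. Theory*, 2014.

[7] M. Aldridge, "On the optimality of some group testing algorithms," in *Proc. ISIT*, 2017.

[8] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," arXiv:1710.08704, 2017.

[9] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, and I. Zadik, "Statistical and computational phase transitions in group testing," in *Proc. COLT*, 2022.

[10] D. M. Greig, B. T. Porteous, and A. H. Seheult, "Exact maximum a posteriori estimation for binary images," *J. Roy. Statist. Soc. B*, 1989.

[11] M. Gonen, M. Langberg, and A. Sprintson, "Group testing on general set-systems," arXiv:2202.04988, 2022.

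[12] H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti, "Group testing with general correlation using hypergraphs," arXiv:2412.17751, 2024.

[13] J. Li, L. Chai, and H. Zhang, "Graph-aware group testing with locally clustered infections," arXiv:2609.20418, 2026.

[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[15] F. Bach, "Structured sparsity-inducing norms through submodular functions," in *Proc. NIPS*, 2010.

[16] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, 2001.

[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

## Appendix A: Auxiliary Results

Both lemmas in this appendix hold for every sparse prior. A test is *private* to $j\in S$ if $j$ is its only defective.

**Lemma A.1.** W.h.p., the following hold uniformly over all $K\subseteq V$ with $|K\setminus S|\le k/\sqrt L$ and all $B\subseteq S\setminus K$.

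(a) The number of tests missing $K$ is $te^{-\nu|K|/k}+o(t)$.

(b) $\sum_{j\in B}\deg_K(j)=c\nu e^{-\nu|K|/k}L|B|+o(t)$.

(c) The number of tests private to an item of $B$ is $c\nu e^{-\nu}L|B|+o(t)$.

*Proof.* Condition on $S$, with $|S|=k+o(k)$. Each quantity is a sum of $t$ i.i.d. non-negative terms, with respective means $(1-p)^{|K|}$, $|B|p(1-p)^{|K|}$ and $|B|p(1-p)^{|S|-1}$. Each term is at most one plus the number of defectives in the test, so it has a uniformly bounded exponential moment. By Bernstein's inequality, a deviation of $\epsilon t$ has probability $e^{-\Omega(t)}$ for each fixed $\epsilon>0$. The number of pairs $(K,B)$ is $e^{O(k\sqrt L)}=e^{o(t)}$, so a union bound applies. ∎

The next lemma bounds the cost of adding non-defective items to $S$. It uses the normalization of the prior in place of any count of subgraphs.

**Lemma A.2.** Fix $\delta>0$, and set $\eta_0=\delta c\nu/2$. Let $\mathcal W\subseteq[0,\infty)^t$ be determined by $S$ and the columns of $\mathsf X$ indexed by $S$, with $|\mathcal W|\le e^{O(k)}$ whenever $|S|\le2k$. Then w.h.p., every $\mathbf w\in\mathcal W$ that satisfies
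$$\sum_{i:Y_i=1}e^{w_i}\le(1-\delta)t \tag{9}$$
also satisfies
$$F(S\cup D)-F(S)\ge\sum_{j\in D}\Big(\sum_iX_{ij}w_i+\eta_0L\Big)-O(k)\qquad\text{for all }D\subseteq U\setminus S. \tag{10}$$
The implied constant does not depend on $\mathbf w$ or $D$.

*Proof.* Remove from $\mathcal W$ the vectors violating (9). Given $S$ and its columns, the variables
$$G_j=\mathbf 1\{j\in U\}\exp\Big(\sum_iX_{ij}w_i+\eta_0L\Big),\qquad j\notin S,$$
are independent for each $\mathbf w$. For large $n$, their conditional mean is
$$e^{\eta_0L}\prod_{i:Y_i=0}(1-p)\prod_{i:Y_i=1}(1-p+pe^{w_i})\le e^{\eta_0L-\delta pt}\le\frac12.$$
Define
$$\Xi=\mathbf 1\{|S|\le2k\}\sum_{\mathbf w\in\mathcal W}\ \sum_{D\subseteq V\setminus S}\frac{P(S\cup D)}{P(S)}\prod_{j\in D}G_j.$$
Averaging over the value $s$ of $S$ cancels the denominator. With $A=s\cup D$, we obtain
$$\mathbb E\,\Xi\le e^{O(k)}\sum_AP(A)\sum_{s\subseteq A,\ |s|\le2k}2^{|s|-|A|}\le e^{O(k)}4^k.$$
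By Markov's inequality, $\Xi\le e^{O(k)}$ w.h.p. The same bound then holds for each term of $\Xi$, and taking logarithms gives (10). ∎

## Appendix B: Proofs of Lemma II.1 and Proposition II.2 (Arbitrary Decoders)

Both proofs use the fact that a Hamming ball of radius $o(k)$ contains $e^{o(kL)}$ subsets of $V$.

### B-I. Admissibility

Take a decoder that succeeds with $t=\lceil c_0kL\rceil$ tests. Choose $\delta_n\to0$ slowly enough that the following event $\mathcal E$ holds w.h.p.: $\big||S|-k\big|\le\delta_nk$, $|\widehat S\triangle S|\le\delta_nk$, and the errors in Lemma A.1(a) are at most $\delta_nt$.

Fix $\epsilon>0$. Call a set $s$ *bad* if some $B\subseteq s$ satisfies
$$F(s)-F(s\setminus B)>\big(c_0I(|B|/k)+\epsilon\big)kL,$$
and choose one such set $B(s)$ for each bad $s$.

Fix the test matrix and any randomness of the decoder. Fix also a set $A$ and an integer $0\le\tau\le2k$, and put $b=\tau/k$. We count the bad sets $s$ for which $s\setminus B(s)=A$, $|B(s)|=\tau$, and $\mathcal E$ holds when $S=s$.

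All tests meeting $A$ are positive. If any such $s$ exists, there are $t(e^{-\nu(1-b)}+o(1))$ other tests, and $t(e^{-\nu}+o(1))$ of them are negative. By the bound $\binom mr\le e^{mH(r/m)}$, these sets $s$ produce at most $e^{tI(b)+o(t)}$ outcome vectors. Each outcome vector determines $\widehat S$, and hence accounts for at most $e^{o(t)}$ of the sets.

Each of the sets has $P(s)\le P(A)e^{-(c_0I(b)+\epsilon)kL}$. Their total probability is therefore at most $P(A)e^{-\epsilon kL+o(t)}$, uniformly in $A$, $\tau$ and the matrix. Summing over $A$ and $\tau$ gives
$$\mathbb P[S\text{ is bad and }\mathcal E\text{ holds}]\le(2k+1)e^{-\epsilon kL+o(t)}\to0.$$
Since $\epsilon$ is arbitrary, (6) follows. ∎

### B-II. MAP decoding

Let $c>c_0>c^*$, and let $\pi$ be the posterior law of $S$ given the first $\lceil c_0kL\rceil$ tests. Since some decoder succeeds at $c_0$, w.h.p. $S$ lies in a ball of $N=e^{o(t)}$ sets that is determined by these tests. The probability that $S$ lies in this ball and has $\pi(S)<1/(nN)$ is at most $1/n$. Hence $\pi(S)\ge e^{-o(t)}$ w.h.p.

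Let $\mathcal A$ consist of the sets $A$ that are consistent with these tests and have $P(A)\ge P(S)$. Then $|\mathcal A|\le1/\pi(S)=e^{o(t)}$, and every MAP estimate computed from all $t$ tests belongs to $\mathcal A$.

Fix $\epsilon\in(0,1)$, and suppose that $|S|\le2k$ and $|A\triangle S|\ge\epsilon k$. If $|A\setminus S|\ge\epsilon k/2$, a fresh test misses $S$ and meets $A$ with probability $\Omega(1)$. Otherwise $|A|\le3k$ and $|S\setminus A|\ge\epsilon k/2$, so a fresh test misses $A$ and meets $S$ with probability $\Omega(1)$. Thus $A$ is consistent with the remaining $\Omega(t)$ tests with probability $e^{-\Omega(t)}$. A union bound over $\mathcal A$ shows that MAP decoding succeeds at $c$. ∎

## Appendix C: Proof of Theorem II.3 (Achievability for Relaxed Decoding)

Choose $a$ with $c_0/c<a<1/C(\nu)$. By (5),
$$\delta:=\frac{e^{-\nu}}2\Big(1-\int_0^\nu(e^{a\psi(x)}-1)\,dx\Big)>0.$$
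Fix an integer $R\ge1$. Note that $a$ and $\delta$ do not depend on $R$.

### C-I. Weights on the tests

Consider any ordered partition of $S$ into $R$ parts whose sizes differ by at most one. For $j$ in part $\ell$, set $\psi_j=\psi(\nu\ell/R)$. Give weight $w_i=a\psi_j$ to each test $i$ private to $j$, and weight zero to all other tests. Let $\mathcal W$ be the family of at most $R^{|S|}$ vectors obtained in this way.

By Lemma A.1(a) and (c), w.h.p. all of these vectors satisfy
$$\frac1t\sum_{i:Y_i=1}e^{w_i}=1-e^{-\nu}+e^{-\nu}\frac\nu R\sum_{\ell=1}^R\big(e^{a\psi(\nu\ell/R)}-1\big)+o(1)\le1-2\delta+o(1).$$
Here the Riemann sum is at most the integral because $\psi$ is decreasing. Hence w.h.p. (10) holds for all $\mathbf w\in\mathcal W$, with $\eta_0$ independent of $R$. We assume from now on that (6), (10) and the conclusions of Lemma A.1 hold.

### C-II. Level sets

Take any $\mathbf u\in\mathcal C$. List $S$ in non-decreasing order of $u_j$, divide the list into $R$ consecutive parts as above, and use the corresponding $\psi_j$ and $\mathbf w$.

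For $z\in[0,1)$, let $A_z=\{j:u_j>z\}\subseteq U$ and $B_z=S\setminus A_z$. By (2),
$$F(A_z)-F(S)\ge\big[F(S\cup A_z)-F(S)\big]-\big[F(S)-F(S\setminus B_z)\big]. \tag{11}$$
The set $B_z$ is an initial segment of the list. Put $b=|B_z|/k$. Since $\psi(\nu\lceil Rx\rceil/R)\ge\psi(\nu(x+1/R))$ for $x>0$,
$$\frac{\nu e^{-\nu}}k\sum_{j\in B_z}\psi_j\ge I(b+1/R)-I(1/R)-o(1)\ge I(b)-I(1/R)-o(1). \tag{12}$$
We bound the first bracket in (11) by (10), and the second by (6) and (12). Integrating over $z$ and using (3), we obtain
$$\begin{aligned}F_{\rm LP}(\mathbf u)-F(S)\ge{}&\sum_iw_i\sum_{j\notin S}X_{ij}u_j+\eta_0L\sum_{j\notin S}u_j\\&-c_0\nu e^{-\nu}L\sum_{j\in S}\psi_j(1-u_j)-\big(c_0I(1/R)+o(1)\big)kL.\end{aligned} \tag{13}$$

### C-III. Using the constraints

If test $i$ is private to $j$, feasibility gives $\sum_{j'\notin S}X_{ij'}u_{j'}\ge1-u_j$. Let $d_j$ be the number of tests private to $j$. Apply Lemma A.1(c) to the defectives with $d_j\ge c\nu e^{-\nu}L$, and then to the remaining defectives. This gives $\sum_{j\in S}|d_j-c\nu e^{-\nu}L|=o(kL)$. The first term in (13) is therefore at least
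$$a\sum_{j\in S}d_j\psi_j(1-u_j)\ge ac\,\nu e^{-\nu}L\sum_{j\in S}\psi_j(1-u_j)-o(kL).$$
Set $\eta=\min\{\eta_0,(ac-c_0)\nu e^{-\nu}\}>0$. Since $\psi_j\ge1$, we have, uniformly over $\mathcal C$,
$$F_{\rm LP}(\mathbf u)-F(S)\ge\eta L\|\mathbf u-\mathbf 1_S\|_1-\big(c_0I(1/R)+o(1)\big)kL.$$
The constant $\eta$ is independent of $R$, and $I(1/R)\to0$ as $R\to\infty$. This proves (7).

The vector $\mathbf 1_S$ is feasible, and both relaxed objectives equal $F(S)$ there. By (3), a minimizer $\mathbf u$ of either objective has $F_{\rm LP}(\mathbf u)\le F(S)$. Then (7) gives $|\widehat S\triangle S|\le2\|\mathbf u-\mathbf 1_S\|_1=o(k)$. The last assertion of the theorem follows from Lemma II.1. ∎

## Appendix D: Proof of Theorem II.4 (Minimum-Cut Decoder)

### D-I. Two elementary bounds

With $q=e^{-\nu b}$, we have
$$\frac{I(b)}{bI'(b)}=\frac{H(q)}{\ln q\,\ln(1-q)}=\int_0^1\big(q^z+(1-q)^z\big)dz\le\int_0^12^{1-z}dz=\frac1{\ln2}. \tag{14}$$
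The inequality follows from the concavity of $q\mapsto q^z$. This bound on $H$ is due to Topsøe [16].

Next, let $g(b)=-\ln(1-e^{-\nu b})$, so that $I'(b)=\nu e^{-\nu(1-b)}g(b)$ and $\omega_m=g(b_m+2/M)$. Concavity of $1-e^{-\nu b}$ gives $g(b)-g(b+2/M)\le\ln(1+\frac2{Mb})$. For $M^{-1/2}\le b\le1$, this is at most $2M^{-1/2}$, and $g(b)\ge g(1)>0$. For $1/M\le b\le M^{-1/2}$, it is at most $\ln3$, and $g(b)\ge g(M^{-1/2})\to\infty$. Hence there are $\epsilon_M\to0$ such that
$$\nu e^{-\nu(1-b_m)}\omega_m\ge(1-\epsilon_M)I'(b_m),\qquad1\le m\le M-1. \tag{15}$$

Choose $c_0>c^*$ with $c>c_0/\ln2$, and take any fixed $M$ with $(1-\epsilon_M)c>c_0/\ln2$. We prove by induction on $m$ that w.h.p.
$$|S\setminus K_m|\le b_mk+o(k),\qquad|K_m\setminus S|=O(k/L),\qquad\Delta_m:=F(S\cup K_m)-F(S)\le O(k). \tag{16}$$
The implied constants may depend on $M$. The case $m=0$ is immediate, and the case $m=M-1$ gives the theorem. Assume (16) for $m-1$, and write $K=K_{m-1}$.

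### D-II. False positives

Since $b_{m-1}<b_m+2/M$, there is a constant $\gamma>0$ with $(1-e^{-\nu b_{m-1}})e^{(1+\gamma)\omega_m}<1$. Apply Lemma A.2 to the $2^{|S|}$ vectors
$$w_i=(1+\gamma)\omega_m\mathbf 1\{\text{test }i\text{ misses }K'\},\qquad K'\subseteq S.$$
If $|S\setminus K'|=bk$, Lemma A.1(a) gives
$$\frac1t\sum_{i:Y_i=1}e^{w_i}=1-e^{-\nu(1-b)}\Big[1-(1-e^{-\nu b})e^{(1+\gamma)\omega_m}\Big]+o(1).$$
Thus (9) holds with a fixed $\delta>0$ whenever $b\le b_{m-1}+o(1)$, and in particular for $K'=K\cap S$. Put $\Sigma=\omega_m\sum_{j\in K_m\setminus S}\deg_{K\cap S}(j)\ge0$. Then (10) gives
$$\Delta_m\ge(1+\gamma)\Sigma+\eta_0L|K_m\setminus S|-O(k).$$
On the other hand, the set $A'=K_m\cap(S\cup K)$ is feasible in (8). By (2), the optimality of $K_m$, and $\deg_K\le\deg_{K\cap S}$,
$$\Delta_m-\Delta_{m-1}\le F(K_m)-F(A')\le\Sigma.$$
Together these give $\gamma\Sigma+\eta_0L|K_m\setminus S|\le O(k)$. The last two assertions of (16) follow.

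### D-III. False negatives

Suppose that $|S\setminus K_m|>b_mk$. Then $|K|\le(1-b_m)k+o(k)$. For any $B\subseteq S\setminus K_m$, the set $K_m\cup B$ is feasible in (8). Optimality, Lemma A.1(b) and (15) give
$$F(K_m\cup B)-F(K_m)\ge\omega_m\sum_{j\in B}\deg_K(j)\ge(1-\epsilon_M)\,c\,I'(b_m)L|B|-o(kL). \tag{17}$$
Take $B=S\setminus K_m$, and put $b=|B|/k>b_m$. By (2), the left side is at most $F(S)-F(S\setminus B)$. By Lemma II.1, this is at most $(c_0I(b)+o(1))kL$. Concavity and (14) give
$$I(b)\le\frac b{b_m}I(b_m)\le\frac{b\,I'(b_m)}{\ln2}.$$
Since $bI'(b_m)$ is bounded away from zero, this contradicts $(1-\epsilon_M)c>c_0/\ln2$ for large $n$. The induction is complete. ∎

## Appendix E: Proof of Theorem III.1 (Graded Structure)

We first construct the prior and prove part 1. For part 2, we bound the optimal value of the relaxation from below. We then show that the value would drop substantially if the most expensive defectives could take negative values. Many of their non-negativity constraints must therefore be tight.

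### E-I. Construction

We choose three constants in order. First, since $\Gamma<C(\nu)$, monotone convergence gives $\mu_0\in(0,\min\{\frac14,\frac\nu5\})$ such that
$$\int_{5\mu_0}^\nu\big(e^{a\psi(x)}-1\big)dx>1,\qquad\text{where }a=e^{-4\mu_0}/\Gamma. \tag{18}$$
Second, choose an integer $R\ge\nu/\mu_0$ such that
$$e^{-\nu}\psi(\nu/R)\ge2\Gamma\ln\frac{2+\nu}{\mu_0}. \tag{19}$$
Third, put $y_\ell=c_0I'(\ell/R)$ for $\ell=1,\dots,R$, with $c_0>0$ so small that
$$y_1<\frac12\qquad\text{and}\qquad\Gamma c_0\nu\Big(1+\frac{(2+\nu)^2}{\mu_0^2}\Big)<\frac12. \tag{20}$$

The graph has $\bar d=\lceil(\ln n)/\lambda\rceil$ ordered *hubs*. Every other item is adjacent to the first $d$ hubs for some $d$, and has *cost* $f(d)=2\phi+2\lambda d$. Let $d(y)=\lceil yL/(2\lambda)\rceil$, so that $f(d(y))=yL+O(1)$. The non-hub items are as follows.

- For $\ell=1,\dots,R$, *main class* $\ell$ has $\lfloor\frac kRe^{f(d(y_\ell))}\rfloor$ items of degree $d(y_\ell)$.
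- For $d=1,\dots,d(1/2)$, there is a *decoy class* of $\lfloor ke^{f(d)}/L^2\rfloor$ items of degree $d$.
- The remaining items have degree $\bar d$. There are $n-o(n)$ of them, since the preceding classes contain $O(\sqrt{nk})$ items.

We claim that w.h.p. no hub is defective. Fix the set of defective hubs and sum over the states of the other items. An item of degree $d$ with $r$ defective neighbors contributes the factor
$$e^{-2\lambda r}+e^{-2\phi-2\lambda(d-r)}.$$
This is convex in $r$, and it is no larger at $r=d$ than at $r=0$. It is therefore maximized at $r=0$, where it exceeds one. If some hub is defective, every item of degree $\bar d$ has $r\ge1$, and its factor is at most $\max\{e^{-2\lambda},e^{-2\phi}\}+o(1)$. Each non-empty set of defective hubs thus has probability $e^{-\Omega(n)}$. There are only $n^{O(1)}$ such sets, which proves the claim.

Given that no hub is defective, the other items are defective independently, with odds $e^{-f(d)}$. Let $S_\ell$ be the set of defectives in main class $\ell$, and let $S_0$ contain the remaining defectives. Then w.h.p. $|S_\ell|=k/R+o(k)$ for $\ell\ge1$, and $|S_0|=o(k)$. In particular, the prior is sparse.

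For any fixed $c>0$, w.h.p. there are $\Omega(kL)$ negative tests. A hub avoids all of them with probability $e^{-\Omega(L)}$, and there are $O(L)$ hubs. So w.h.p. $U$ contains no hub. Writing $f_j=O(L)$ for the cost of item $j$, we then have
$$F(A)=\sum_{j\in A}f_j\quad(A\subseteq U),\qquad F_{\rm LP}(\mathbf u)=F_{\rm QP}(\mathbf u)=\langle\mathbf f,\mathbf u\rangle\quad(\mathbf u\in\mathcal C). \tag{21}$$

### E-II. Proof of part 1

Let $c>c_0$, and take $M$ with $(1-\epsilon_M)c>c_0$. We repeat the induction of Appendix D, changing only the use of (17). Let $B$ consist of the items of $S\setminus K_m$ in the main classes $\ell\ge Rb_m$. Each has cost at most $c_0I'(b_m)L+O(1)$, so (17) and (21) force $|B|=o(k)$. There are at most $b_mk+o(k)$ defectives outside these classes. Hence (16) holds, and $c_{\rm cut}\le c_0$.

### E-III. A limiting program

From now on, fix $c\in(0,\Gamma c_0]$. The *type* $\mathbf T_i\in\mathbb Z_{\ge0}^R$ of test $i$ lists how many items of $S_1,\dots,S_R$ it contains. Let $\mathbf T=(T_1,\dots,T_R)$ have i.i.d. Poisson$(\nu/R)$ coordinates. By Poisson convergence and Chebyshev's inequality, every fixed function $G$ of polynomial growth satisfies
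$$\frac1t\sum_iG(\mathbf T_i)\to\mathbb E\,G(\mathbf T)\quad\text{in probability}. \tag{22}$$
We also use the identity $\mathbb E[T_\ell G(\mathbf T)]=\frac\nu R\mathbb E\,G(\mathbf T+\mathbf e_\ell)$, where $\mathbf e_\ell$ is the $\ell$-th unit vector.

Let $h(r)=r\ln r-r+1$, with $h(0)=1$. For $\mathbf x\in\mathbb R^R$ and $\mu>0$, define
$$\rho_{\mathbf x,\mu}(\mathbf 0)=0,\qquad\rho_{\mathbf x,\mu}(\mathbf T)=\max\Big\{1,\frac{1-\langle\mathbf T,\mathbf x\rangle}\mu\Big\}\quad(\mathbf T\ne\mathbf 0),$$
$$\Phi(\mathbf x,\mu)=\frac1R\sum_\ell y_\ell x_\ell+c\mu\,\mathbb E\,h\big(\rho_{\mathbf x,\mu}(\mathbf T)\big).$$
Here $x_\ell$ will be the value given to the items of $S_\ell$, and $\mu\rho_{\mathbf x,\mu}(\mathbf T)$ the mass that decoys supply to a test of type $\mathbf T$. Since $h'(1)=0$, the function $\Phi$ is continuously differentiable, with
$$\frac{\partial\Phi}{\partial\mu}=c\big(1-\mathbb E\rho_{\mathbf x,\mu}(\mathbf T)\big),\qquad\frac{\partial\Phi}{\partial x_\ell}=\frac1R\Big(y_\ell-c\nu\,\mathbb E\ln\rho_{\mathbf x,\mu}(\mathbf T+\mathbf e_\ell)\Big). \tag{23}$$
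Let $(\mathbf x,\mu)$ now denote a minimizer of $\Phi$ on $[0,1]^R\times[\mu_0,1]$. Write $\Phi^*$ for the minimum, $\rho=\rho_{\mathbf x,\mu}$, and $\mathbf x'=\mathbf x-\mathbf e_1$.

**Lemma E.1.** We have $\mathbb E\rho(\mathbf T)=1$, $x_1=0$, and $\Phi(\mathbf x',\mu)\le\Phi^*-y_1/(2R)$.

*Proof.* By (23), the first assertion follows if $\mu_0<\mu<1$. At $\mu=1$, the derivative in $\mu$ equals $ce^{-\nu}>0$, so $\mu\neq1$.

Suppose that $\mu=\mu_0$. Then $\partial\Phi/\partial\mu\ge0$, so $\mathbb E\rho(\mathbf T)\le1$. Since $\rho\ge1$ away from $\mathbf 0$, and $\mathbb P[\mathbf T=\mathbf e_\ell]=\nu e^{-\nu}/R$, this implies
$$\frac\nu R\sum_\ell\big(\rho(\mathbf e_\ell)-1\big)\le1. \tag{24}$$
Call $\ell$ *low* if $x_\ell<1/2$, and *high* otherwise. A low index has $\rho(\mathbf e_\ell)-1\ge1/(4\mu_0)$. So the number $N_0$ of low indices satisfies $\nu N_0/R\le4\mu_0$.

Let $\ell$ be high. We always have $\rho(\mathbf T+\mathbf e_\ell)\le\rho(\mathbf e_\ell)$. Moreover, $\rho(\mathbf T+\mathbf e_\ell)=1$ unless all high coordinates of $\mathbf T$ vanish, an event of probability at most $e^{-\nu+4\mu_0}$. Since $x_\ell>0$, we have $\partial\Phi/\partial x_\ell\le0$, and therefore
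$$c_0\nu e^{-\nu}\psi(\nu\ell/R)=y_\ell\le c\nu e^{-\nu+4\mu_0}\ln\rho(\mathbf e_\ell).$$
Thus $\ln\rho(\mathbf e_\ell)\ge a\psi(\nu\ell/R)$. As $\psi$ is decreasing and $\nu(N_0+1)/R\le5\mu_0$, the left side of (24) is at least
$$\frac\nu R\sum_{\ell=N_0+1}^R\big(e^{a\psi(\nu\ell/R)}-1\big)\ge\int_{5\mu_0}^\nu\big(e^{a\psi(z)}-1\big)dz>1,$$
by (18). This contradiction proves the first assertion.

Now let the first coordinate vary over $[-1,1]$, keeping $\mu$ and the other coordinates fixed. On this segment, the function $\rho$ evaluated at $\mathbf T+\mathbf e_1$ is at most $(2+T_1)/\mu_0$. Jensen's inequality and (19) give
$$\frac{\partial\Phi}{\partial x_1}\ge\frac1R\Big(y_1-c\nu\ln\frac{2+\nu}{\mu_0}\Big)\ge\frac{y_1}{2R}.$$
The other two assertions follow. ∎

### E-IV. A lower bound on the optimal value

**Lemma E.2.** W.h.p., every $\mathbf u\in\mathcal C$ satisfies $\langle\mathbf f,\mathbf u\rangle\ge(\Phi^*-o(1))kL$.

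*Proof.* Fix $\epsilon\in(0,1)$. Set $w_i=(1-\epsilon)\ln\rho(\mathbf T_i)$ if $\mathbf T_i\ne\mathbf 0$, and $w_i=0$ otherwise. These weights lie in $[0,\ln(1/\mu_0)]$. A positive test of type $\mathbf 0$ meets $S_0$, so w.h.p. there are $o(t)$ such tests. By (22),
$$\frac1t\sum_{i:Y_i=1}e^{w_i}\to\mathbb E\big[\rho(\mathbf T)^{1-\epsilon}\big]<1.$$
The strict inequality is Jensen's, since $\rho(\mathbf T)$ is non-constant with mean one. Hence Lemma A.2 applies to this single vector.

Put $W_j=\sum_iX_{ij}w_i$. Integrate (10) over the level sets of $\mathbf u$ outside $S$, and use (21) and feasibility. This gives
$$\sum_{j\notin S}f_ju_j\ge\sum_iw_i\sum_{j\notin S}X_{ij}u_j-O(k)\ge\sum_iw_i-\sum_{j\in S}W_ju_j-O(k).$$

Let $z_\ell=c\nu\,\mathbb E\ln\rho(\mathbf T+\mathbf e_\ell)$. Given $S$, for $j\in S_\ell$ with $\ell\ge1$, the variable $W_j$ is a sum of i.i.d. terms. It has mean $((1-\epsilon)z_\ell+o(1))L$ and variance $O(L)$. For $j\in S_0$, its mean is $O(L)$. By Markov's inequality, w.h.p.
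$$\sum_{\ell\ge1}\sum_{j\in S_\ell}|W_j-(1-\epsilon)z_\ell L|+\sum_{j\in S_0}W_j=o(kL).$$
Let $\bar u_\ell\in[0,1]$ be the average of $\mathbf u$ on $S_\ell$. Uniformly over $\mathcal C$, we obtain
$$\frac{\langle\mathbf f,\mathbf u\rangle}{kL}\ge c\,\mathbb E[\ln\rho(\mathbf T);\mathbf T\ne\mathbf 0]+\frac1R\sum_\ell(y_\ell-z_\ell)\bar u_\ell-O(\epsilon)-o(1).$$

By (23) and the optimality of $\mathbf x$, we have $(y_\ell-z_\ell)(\bar u_\ell-x_\ell)\ge0$. We may therefore replace $\bar u_\ell$ by $x_\ell$. By the Poisson identity, the two main terms then sum to
$$\frac1R\sum_\ell y_\ell x_\ell+c\,\mathbb E\big[(1-\langle\mathbf T,\mathbf x\rangle)\ln\rho(\mathbf T);\mathbf T\ne\mathbf 0\big]=\frac1R\sum_\ell y_\ell x_\ell+c\mu\,\mathbb E[\rho\ln\rho]=\Phi^*.$$
The first equality holds because $1-\langle\mathbf T,\mathbf x\rangle=\mu\rho(\mathbf T)$ whenever $\rho(\mathbf T)>1$. The second uses $\mathbb E\rho=1$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

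### E-V. Covering the tests with decoys

The next construction weights the decoys by a truncated likelihood ratio, in the manner of soft-covering arguments [17].

**Lemma E.3.** W.h.p., there is a vector $\mathbf v$ with the following properties. It equals $-1$ on $S_1$, takes values in $[0,1]$ elsewhere, and vanishes outside $U$. It satisfies $\sum_jX_{ij}v_j\ge1$ for every positive test, and
$$\langle\mathbf f,\mathbf v\rangle\le(\Phi(\mathbf x',\mu)+o(1))kL.$$

*Proof.* Let $r_i=\rho_{\mathbf x',\mu}(\mathbf T_i)$ and $\kappa=c\nu\,\mathbb E\,h(\rho_{\mathbf x',\mu}(\mathbf T))$. We have $h(r)\le1+r^2$ and $\rho_{\mathbf x',\mu}(\mathbf T)\le(1+T_1)/\mu_0$. So (20) gives $0<\kappa<1/2$.

Condition on $S$ and its columns. By a binomial tail bound, we may assume that $\max_ir_i=O(L)$. By (22), we may also assume that the averages of $r_i$, $r_i\ln r_i$ and $r_i\ln^2r_i$ are within $o(1)$ of their limits.

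Let $Q$ be the law on $\{0,1\}^t$ with independent Bernoulli$(pr_i)$ coordinates. Let $\Lambda$ be its likelihood ratio with respect to the law of a column of $\mathsf X$. For $\boldsymbol\xi$ in the support of $Q$,
$$\ln\Lambda(\boldsymbol\xi)=\sum_{i:\xi_i=1}\ln r_i-p\sum_i(r_i-1)+O\Big(tp^2L^2+pL\sum_i\xi_i\Big).$$
Under $Q$, the error term tends to zero in probability. The first sum has mean $p\sum_ir_i\ln r_i$ and variance $O(L)$. Hence $(\ln\Lambda)/L\to\kappa$ in $Q$-probability. Forcing one coordinate with $r_i\ge1$ to equal one changes $\ln\Lambda$ by $O(\ln L)$. Thus, for fixed $\epsilon>0$,
$$Q\big[\xi_i=1,\ \Lambda\le e^{(\kappa+\epsilon)L}\big]=(1-o(1))\,pr_i, \tag{25}$$
uniformly over the tests with $\mathbf T_i\ne\mathbf 0$.

Take $\epsilon$ with $\kappa+2\epsilon<1/2$, and let $J$ be the set of non-defectives in the decoy class of degree $d(\kappa+2\epsilon)$. Then $|J|=ke^{(\kappa+2\epsilon+o(1))L}$, and the columns $\mathbf X_j$ for $j\in J$ are still i.i.d. Set
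$$v_j=\frac{(1+\epsilon)\mu}{p|J|}\,\Lambda(\mathbf X_j)\,\mathbf 1\{\Lambda(\mathbf X_j)\le e^{(\kappa+\epsilon)L}\},\qquad j\in J.$$
Also set $v_j=x'_\ell$ on $S_\ell$ for $\ell\ge1$, set $v_j=1$ on $S_0$, and set $v_j=0$ on all other items.

The values $v_j$ for $j\in J$ are independent and lie in $[0,e^{-\epsilon L+o(L)}]$. They vanish outside $U$, because $r_i=0$ on negative tests. By (25), for each test with $\mathbf T_i\neq\mathbf 0$,
$$\mathbb E\sum_{j\in J}X_{ij}v_j=(1+\epsilon-o(1))\mu r_i,$$
and $\mu r_i\ge\mu_0$. By the Chernoff bound, the sum falls below $\mu r_i$ with probability at most $\exp(-n^{\Omega(1)})$. So w.h.p. all of these tests satisfy
$$\sum_jX_{ij}v_j\ge\langle\mathbf T_i,\mathbf x'\rangle+\mu r_i\ge1.$$
A positive test of type $\mathbf 0$ contains an item of $S_0$ and no item of $S_1$, so its constraint also holds.

Finally, $\mathbb E\sum_{j\in J}v_j\le(1+\epsilon)\mu/p$. By the Chernoff bound, w.h.p. $\sum_{j\in J}v_j\le(1+2\epsilon)\mu k/\nu$. Therefore
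$$\frac{\langle\mathbf f,\mathbf v\rangle}{kL}\le\frac1R\sum_\ell y_\ell x'_\ell+(1+2\epsilon)(\kappa+2\epsilon)\frac\mu\nu+o(1)=\Phi(\mathbf x',\mu)+O(\epsilon)+o(1).$$
Since $\epsilon$ is arbitrarily small, the lemma follows. ∎

### E-VI. Proof of part 2

Assume that (21) and the conclusions of Lemmas E.2 and E.3 hold. Let $\mathbf u$ be any minimizer, and put $Z=\{j\in S_1:u_j=0\}$.

The vector $\mathbf v'=\mathbf v+\mathbf 1_Z$ satisfies every constraint defining $\mathcal C$, except non-negativity on $S_1\setminus Z$. On that set, $\mathbf u$ is strictly positive. Hence $(1-\tau)\mathbf u+\tau\mathbf v'\in\mathcal C$ for small enough $\tau>0$. The objective is linear on $\mathcal C$, so optimality gives $\langle\mathbf f,\mathbf v'\rangle\ge\langle\mathbf f,\mathbf u\rangle$. By Lemmas E.1–E.3,
$$|Z|\,(y_1L+O(1))\ge\langle\mathbf f,\mathbf u\rangle-\langle\mathbf f,\mathbf v\rangle\ge\Big(\frac{y_1}{2R}-o(1)\Big)kL.$$
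This proves part 2 with $\alpha=1/(3R)$. ∎

## Appendix F: Proof of Theorem III.3 (Negative Edge Strengths)

Let $E(A)$ be the set of edges inside $A$. Every vertex has degree $n-k$, so
$$F(A)=2\ln n\,\big(2|E(A)|-|A|\big),\qquad F_{\rm LP}(\mathbf u)=2\ln n\,\Big(2\sum_{(j,j')\in E}(u_j+u_{j'}-1)_+-\sum_ju_j\Big).$$

### F-I. MAP decoding

For any $A$, let $V_A$ be a part having the largest intersection with $A$. Then $|E(A)|\ge|A\setminus V_A|$, which gives
$$F(A)-F(V_A)\ge2\ln n\cdot|A\triangle V_A|.$$
So the parts are exactly the minimizers of $F$. Summing over $A$, the probability that $S$ is not a part is at most $(1+n^{-2})^n-1\to0$. In particular, the prior is sparse.

A test gives different outcomes on two given parts with probability $2e^{-\nu}(1-e^{-\nu})+o(1)$. With a sufficiently large multiple of $\ln n$ tests, w.h.p. $S$ is the only consistent part. It is then the unique MAP estimate.

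### F-II. LP decoding

First take $t=\lceil ckL\rceil$, and put $\gamma=1-c\nu e^{-\nu}>0$. W.h.p. there are $(e^{-\nu}+o(1))t$ negative tests. Given these, the non-defectives belong to $U$ independently, so w.h.p. $|U\setminus S|=ke^{(\gamma+o(1))L}$.

The entries of these items in the positive tests are still i.i.d. Bernoulli$(p)$. Hence every positive test meets $U\setminus S$, except with probability at most $te^{-p|U\setminus S|}\to0$. Deleting tests can only enlarge $U$. So for every $t\le ckL$, w.h.p. $|U|/k\to\infty$ and $\frac12\mathbf 1_U\in\mathcal C$.

Take any other $\mathbf u\in\mathcal C$, and write $v_j=u_j-\frac12$ for $j\in U$. Edges with an endpoint outside $U$ contribute nothing to the sum of positive parts, so
$$\frac{F_{\rm LP}(\mathbf u)-F_{\rm LP}(\frac12\mathbf 1_U)}{2\ln n}=2\sum_{(j,j')\in E(U)}(v_j+v_{j'})_+-\sum_{j\in U}v_j. \tag{26}$$
If all $v_j\le0$, this is positive, since $\mathbf v\ne\mathbf 0$. Otherwise, choose $j$ with the largest $v_j>0$, and let $\mathcal N$ be its set of neighbors in $U$. At most $k$ items of $U$ lie outside $\mathcal N$, and $|\mathcal N|>k$. Therefore
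$$\sum_{j'\in U}v_{j'}\le(k-|\mathcal N|)v_j+\sum_{j'\in\mathcal N}(v_j+v_{j'})<\sum_{j'\in\mathcal N}(v_j+v_{j'})_+,$$
and (26) is again positive. Thus $\frac12\mathbf 1_U$ is the unique minimizer. ∎
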